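\documentclass[a4paper,reqno,10pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EW}{\mathbb{E}}
\newcommand{\eul}{\mathrm{e}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bi}{\mathbf{i}}
\DeclareMathOperator{\Med}{Med}
\DeclareMathOperator{\Par}{Par}

\title[Two-sided tail estimates for polynomials]{Two-sided tail estimates for polynomials in random variables with log-convex tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

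\begin{document}

\begin{abstract}
We determine, up to constants, the tails of multilinear polynomial chaos of any order $d$ in independent symmetric random variables whose tails are log-convex on $(0,\infty)$. No moments are assumed, the laws may differ, and the constants depend on $d$ only. We extend the result to polynomials with diagonal terms in non-symmetric variables whose absolute values have log-convex tails. This extension holds around the mean under a bound on the overshoots, and around the median without any integrability if the polynomial is expanded at a random point. One example is a two-sided Hanson--Wright inequality for symmetrized Pareto variables of any index $\alpha\notin\{2,4\}$.
\end{abstract}

\maketitle

\section{Introduction}

The distribution of a Gaussian chaos $f(X)$ of order $d$ is known up to constants. Lata{\l}a \cite{latala} found a function $\Psi$, given by finitely many norms of the coefficient tensor, such that
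\begin{equation}\label{describe}
C^{-1}\Psi(Ct)\le \PP(|f(X)|>t)\le C\,\Psi(t/C)\qquad\text{for all }t>0,
\end{equation}
where $C$ depends on $d$ only. Whenever \eqref{describe} holds, we say that $\Psi$ \emph{describes the tails} of $f(X)$. Results of this type are usually derived from two-sided bounds on $\|f(X)\|_{L^p}$ by the Chebyshev and Paley--Zygmund inequalities. This works if $\|X_i\|_{L^{2p}}\le C\|X_i\|_{L^p}$ for all $p\ge1$, and for such symmetric variables the problem is now solved in every order \cite{adamczak-latala,kolesko-latala,meller}.

For heavier tails, this route loses too much. Write $X\sim\Par(\alpha,b)$ if $\PP(X>t)=(b/t)^\alpha$ for $t\ge b$, and $X\sim\Par_{\mathrm s}(\alpha,b)$ if $X$ is symmetric and $|X|\sim\Par(\alpha,b)$. Take independent $X_i\sim\Par_{\mathrm s}(\alpha,1)$ with $\alpha>2$, and let $t=\log n$. The probability that $|X_1+\dots+X_n|>t\sqrt n$ is of order $n^{1-\alpha/2}t^{-\alpha}$, while no choice of $p$ in Chebyshev's inequality gives a bound of smaller order than $t^{-\alpha}$. For sums, the Fuk--Nagaev inequality \cite{fuk-nagaev} and the two-sided estimates of Hitczenko and Montgomery-Smith \cite{hms} avoid this loss.

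Buterus and Sambale \cite{buterus-sambale} studied the passage from moments to tails for heavy-tailed variables, with particular attention to log-convexity, and proved upper bounds for Pareto-type chaos in terms of Hilbert--Schmidt norms. They left open the problem of finding multilevel tail bounds for heavy-tailed chaos, including a proper analogue of the Hanson--Wright inequality. They also explained why the moment formula of Kolesko and Lata{\l}a \cite{kolesko-latala} for log-convex tails does not readily provide such bounds.

In this paper, we solve this problem for the whole class of log-convex tails. Our main result, Theorem \ref{main}, gives a function $\Psi$ which satisfies \eqref{describe} for every multilinear polynomial of degree at most $d$ in independent symmetric variables with log-convex tails on $(0,\infty)$. The constant depends on $d$ only, and in particular not on the laws. The function $\Psi$ is built from integrals of dimension at most $d$ and from Lata{\l}a's partition norms. The theorem also applies to tails which are only comparable to log-convex ones. It thus covers Weibull (of shape at most $1$), log-normal, Pareto and symmetric non-Gaussian stable variables, their sparse versions, and any combination of these in one polynomial.

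The formula lists the ways in which a large deviation can occur. A set $S$ of at most $d$ variables is large, and the derivative of $f$ with respect to these variables deviates like a Gaussian chaos. Two difficulties have to be overcome. Since variances may be infinite, the Gaussian chaos must be defined through a truncation adapted to $f$. Moreover, the events belonging to different sets $S$ overlap, and we have to show that the union bound over all $S$ is nevertheless sharp.

Section 2 contains comparison inequalities and the construction of the truncation. In Section 3, we prove the main result, together with a simpler form which holds under a moment condition of order greater than $2$ (Theorem \ref{finitevar}). We then allow diagonal terms and non-symmetric variables (Theorem \ref{general}), at the price of either an overshoot condition or a random point of expansion. We close with examples and a comparison with earlier work.

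\section{Log-convex tails and truncation}

\subsection{Comparison inequalities}

Throughout, $C$ and $c$ denote positive constants which may change from line to line. They depend only on $d$ and on the parameters named in the hypotheses, never on $n$, $t$ or the coefficients. For real random variables $\xi,\zeta$, we write $\xi\preceq\zeta$ if
\[
\PP(|\xi|>Ct)\le C\,\PP(|\zeta|>t)\qquad\text{for all }t>0,
\]
and $\xi\asymp\zeta$ if also $\zeta\preceq\xi$. If such a relation is assumed for a family of variables, the constant is the same for the whole family and counts as a parameter. The relation $\preceq$ may be verified conditionally, and $\xi_1,\xi_2\preceq\zeta$ implies $\xi_1+\xi_2\preceq\zeta$. By integration, $\xi\preceq\zeta$ yields $\|\xi\|_{L^p}\le C^2\|\zeta\|_{L^p}$ for $p\ge1$, and
\begin{equation}\label{excess}
\EW[(\xi^2-C^2s^2)_+]\le C^3\,\EW[(\zeta^2-s^2)_+],\qquad s>0.
\end{equation}
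A prime denotes an independent copy. Recall that $\xi-\Med\xi\asymp\xi-\xi'$ by weak symmetrization. We use the following known results.

\begin{enumerate}[label=(F\arabic*)]
\item \emph{Comparison} \cite[Theorem 3.2.1]{kw}. If $(\xi_i)$ and $(\zeta_i)$ are sequences of independent symmetric variables with $\xi_i\preceq\zeta_i$, then $\sum_i\xi_i\preceq\sum_i\zeta_i$.
\item \emph{Decoupling} \cite[Theorem 1]{dlp-ms}. Let $Z^1,\dots,Z^k$, $k\le d$, be independent copies of a sequence $Z$ of independent random vectors. If the functions $h_{i_1\dots i_k}$ are invariant under simultaneous permutations of indices and arguments, then, summing over distinct indices,
\[
\sum h_{i_1\dots i_k}(Z_{i_1},\dots,Z_{i_k})\asymp\sum h_{i_1\dots i_k}(Z^1_{i_1},\dots,Z^k_{i_k}).
\]
\item \emph{Hypercontractivity} \cite[Section 9.1]{odonnell}. Let $P\ne0$ be a multilinear polynomial of degree at most $d$ in independent symmetric variables with $\|\xi_i\|_{L^4}\le C\|\xi_i\|_{L^2}<\infty$. Then $\|P\|_{L^4}\le C\|P\|_{L^2}$, and hence $\PP(|P|>\|P\|_{L^2}/2)\ge c$.
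\end{enumerate}

A polynomial in vectors $z_1,\dots,z_n$ is called \emph{multi-affine} if it is affine in each $z_i$. Part (b) of the next lemma is a known contraction principle, cf.\ \cite{dlp-ms-sz}.

\begin{lemma}\label{transfer}
\begin{enumerate}[label=(\alph*)]
\item Let $Z=(Z_i)$ and $Y=(Y_i)$ be sequences of independent random vectors such that $\ell(Z)\preceq\ell(Y)$ for all real affine functions $\ell$. Then $F(Z)\preceq F(Y)$ for every multi-affine $F$ of degree at most $d$.
\item In the situation of (F1), $f(\xi)\preceq f(\zeta)$ for every multilinear $f$ of degree at most $d$. Moreover, every homogeneous component $f_m$ of $f$ satisfies $f_m(\zeta)\preceq f(\zeta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), we may assume $n\ge d$ by adding dummy vectors. Assign each monomial of $F$ to a set of $d$ indices which contains those it depends on, and symmetrize. This writes $F(Z)$ in the form of (F2) with $k=d$. The decoupled sum is affine in each copy $Z^j$. We replace these copies by copies of $Y$ one at a time, conditionally on the others, and apply (F2) again.

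For (b), note that $|a+\sum a_i\xi_i|$ has the law of $|a\varepsilon+\sum a_i\xi_i|$, where $\varepsilon$ is an independent random sign. So the first claim follows from (F1) and (a). By interpolation, $f_m(\zeta)$ is a linear combination of the variables $f(j\zeta/d)$, $0\le j\le d$, with coefficients depending on $d$ and $m$ only. Each of them is $\preceq f(\zeta)$ by the first claim.
\end{proof}

From now on, $\cE,\cE_1,\cE_2,\dots$ are symmetric variables with $\PP(|\cE|>t)=\eul^{-t}$, independent of each other and of everything else. We call a random variable $R\ge0$ a \emph{scale variable} of $X$ with constant $\kappa$ if $X\asymp R\cE$ holds with constant $\kappa$.

\begin{lemma}\label{scale}
Let $G(t)=\PP(|X|>t)$.
\begin{enumerate}[label=(\alph*)]
\item If $G$ is log-convex on $(0,\infty)$, then
\begin{equation}\label{legendre}
\PP(R\ge r):=\inf_{s>0}\eul^{s/r}G(s),\qquad r>0,
\end{equation}
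defines a scale variable of $X$ with constant $2$.
\item If $G(t)\le\kappa G(2t)$ for all $t>0$, then $|X|$ is a scale variable of $X$ with a constant depending on $\kappa$ only.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), we may assume $X\not\equiv0$. The right-hand side of \eqref{legendre} is non-increasing, upper semicontinuous, at most $1$, and tends to $0$ as $r\to\infty$. Hence it defines a law on $[0,\infty)$. Choosing $s=t/2$ and $r=t/|\cE|$, we get
\[
\PP(R|\cE|>t)\le G(t/2)\,\EW[\eul^{|\cE|/2}]=2G(t/2).
\]
Conversely, a supporting line of $\log G$ at $t$ has a negative slope $-1/r$. For this $r$, the infimum in \eqref{legendre} is attained at $s=t$, so that $\PP(R|\cE|>t)\ge\PP(R\ge r)\eul^{-t/r}=G(t)$.

In (b), we have $\eul^{-1}G(t)\le\PP(|X\cE|>t)\le G(t)\,\EW[\kappa^{1+\log_2\max(1,|\cE|)}]$.
\end{proof}

The next lemma is a tail version of the moment inequality of Hitczenko, Montgomery-Smith and Oleszkiewicz \cite{hmso}.

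\begin{lemma}\label{linear}
Let $Y_1,\dots,Y_n$ be independent with $\sum_i\EW[Y_i^2]\le v$. Then, for all $t>0$,
\[
\PP\Big(\Big|\sum_iY_i\cE_i\Big|>4t\Big)\le3\eul^{-t^2/v}+3\sum_i\PP(|Y_i\cE_i|>t).
\]
\end{lemma}

\begin{proof}
Write the right-hand side as $3\eul^{-p}$, where we may assume $0<p<\infty$. Then $v\le t^2/p$ and $\sum_i\EW[\eul^{-t/|Y_i|}]\le\eul^{-p}$. Put $\theta=p/(2t)$ and $Z_i=Y_i\cE_i\ind_{\{|Y_i\cE_i|\le t\}}$, and condition on $|Y_i|=y$. If $y\le t/p$, the conditional mean of $\cosh(\theta Z_i)-1$ is at most $\theta^2y^2/(1-\theta^2y^2)\le\frac43\theta^2y^2$. If $y>t/p$, it is at most
\[
\int_0^t\theta\eul^{\theta x-x/y}\,\dif x\le\int_0^t\theta\eul^{(p/t-1/y)x}\,\dif x\le\frac p2\,\eul^{p-t/y}.
\]
By symmetry and independence, $\log\EW[\exp(\theta\sum_iZ_i)]\le p/3+p/2\le p$. Therefore $\PP(|\sum_iZ_i|>4t)\le2\eul^{-p}$. Finally, the truncation changes the sum with probability at most $\eul^{-p}$.
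\end{proof}

\subsection{Truncation levels}

Unless stated otherwise, $S,T,U$ range over the subsets of $[n]=\{1,\dots,n\}$ with at most $d$ elements. We write $x^S=\prod_{i\in S}x_i$ and $x_S=(x_i)_{i\in S}$. Let $f(x)=\sum_Ua_Ux^U$, and let $R_1,\dots,R_n$ be arbitrary independent non-negative variables.

We shall attach to each $S$ a weight $\sigma_S\ge0$ which takes over the role of the $L^2$ norm of the derivative $\partial_Sf(x)=\sum_{U\supseteq S}a_Ux^{U\setminus S}$. Given the weights and a level $t>0$, consider the events
\[
\cG_U(t)=\{\sigma_SR^S\le t\text{ for all }\emptyset\ne S\subseteq U\},\qquad
\cA_U(t)=\{\sigma_UR^U>t\}\cap\bigcap_{S\subsetneq U}\cG_S(t),
\]
the latter for $U\ne\emptyset$ only. Thus $\cA_U(t)$ says that $U$ is a minimal set on which the level is exceeded. If $\cG_U(t)$ fails, then $\cA_S(t)$ occurs for some $S\subseteq U$. Put
\[
\Lambda(t)=\sum_{U\ne\emptyset}\PP(\cA_U(t)),\quad
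V(t)=\frac1{t^2}\sum_U\EW\big[(a_UR^U)^2\ind_{\cG_U(t)}\big],\quad
Q=\sum_U(a_UR^U)^2.
\]
Let $\Lambda_T,V_T,Q_T$ be the same quantities for $\partial_Tf$. That is, they are formed with the coefficients $a_{T\cup U}$ and the weights $\sigma_{T\cup U}$, where $U\cap T=\emptyset$ and $|T\cup U|\le d$. They only involve weights of proper supersets of $T$. We can therefore define weights by downward recursion on $|T|$:
\begin{equation}\label{recursion}
\sigma_T=\sup\{s>0\colon\Lambda_T(s)+V_T(s)\ge1\},\qquad\sup\emptyset=0.
\end{equation}
For example, $\sigma_T=|a_T|$ if $|T|=d$. In applications, simpler weights are often available. To allow for them, we call finite weights \emph{$K$-admissible at $T$}, where $K\ge1$, if
\begin{gather}
\Lambda_T(s)+V_T(s)\le K\quad\text{for all $s>0$ with }s\ge\sigma_T,\label{A1}\\
\PP(KQ_T\ge\sigma_T^2)\ge1/K.\label{A2}
\end{gather}
They are \emph{$K$-admissible} if this holds at every $T$. Note that \eqref{A1} implies $a_T^2\le K\sigma_T^2$.

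\begin{proposition}\label{admissible}
If the weights are $K$-admissible at all proper supersets of $T$ and $\sigma_T$ is given by \eqref{recursion}, then they are admissible at $T$ with a constant depending on $d$ and $K$ only. In particular, the weights defined entirely by \eqref{recursion} are admissible with a constant depending on $d$ only.
\end{proposition}

We first prove a lemma which bounds the overlap between different sets $U$.

\begin{lemma}\label{overlap}
Assume that the weights are $K$-admissible at all $T\ne\emptyset$, and fix $t>0$. Let $N=\sum_Uw_U$, where either $w_U=\ind_{\cA_U(t)}$ for all $U\neq\emptyset$ and $w_\emptyset=0$, or $w_U=t^{-2}(a_UR^U)^2\ind_{\cG_U(t)}$ for all $U$. Then, for $S\subseteq[n]$ of any size,
\begin{equation}\label{second}
\EW[N\mid R_S]\le\EW[N]+2^{|S|}K,\qquad\EW[N^2]\le\EW[N](\EW[N]+2^dK).
\end{equation}
For $T\ne\emptyset$, we have
\begin{equation}\label{load}
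\sum_{U\supseteq T}\EW[w_U\mid R_T]\le K.
\end{equation}
Moreover,
\begin{equation}\label{clusters}
\min\{1,\Lambda(t)\}\le C\,\PP(KQ>t^2).
\end{equation}
\end{lemma}

\begin{proof}
We start with \eqref{load}. If $R^T=0$, all terms vanish. If $\cG_T(t)$ fails, the only term which can be non-zero is $\ind_{\cA_T(t)}\le1$. Otherwise $\cA_T(t)$ fails and $s:=t/R^T\ge\sigma_T$. Keeping only those constraints in $\cA_U(t)$ or $\cG_U(t)$ which concern proper supersets of $T$, we bound the sum by $\Lambda_T(s)$ or $V_T(s)$, respectively. So \eqref{load} follows from \eqref{A1}.

Grouping the sets $U$ according to $T=U\cap S$ gives the first inequality in \eqref{second}. The second follows from $\EW[N^2]=\sum_U\EW[w_U\EW[N\mid R_U]]$.

For \eqref{clusters}, we may assume $\Lambda(t)>0$. Take $N=\sum_U\ind_{\cA_U(t)}$ and let $N_1\le N$ count the sets $U$ for which both $\cA_U(t)$ and $\{KQ_U\ge\sigma_U^2\}$ occur. These two events are independent, so $\EW[N_1]\ge\Lambda(t)/K$ by \eqref{A2}. Hence
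\[
\PP(N_1>0)\ge\frac{\EW[N_1]^2}{\EW[N^2]}\ge\frac{\Lambda(t)}{K^2(\Lambda(t)+2^dK)}.
\]
If $U$ is counted by $N_1$, then $KQ\ge K(R^U)^2Q_U\ge(\sigma_UR^U)^2>t^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{admissible}]
Replacing $f$ by $\partial_Tf$, we may assume $T=\emptyset$. The variables $w_U$ of Lemma \ref{overlap} are right-continuous in $t$ and tend to $0$ as $t\to\infty$. For $U\ne\emptyset$ they are bounded by $K$. So $\Lambda+V$ is right-continuous and vanishes at infinity. Consequently $\sigma_\emptyset<\infty$, and \eqref{A1} holds with constant $1$.

Condition \eqref{A2} is trivial if $\sigma_\emptyset=0$. Otherwise, choose $t\ge\sigma_\emptyset/2$ with $\Lambda(t)+V(t)\ge1$. If $\Lambda(t)\ge1/2$, we use \eqref{clusters}. If $V(t)\ge1/2$, the second choice of $N$ in Lemma \ref{overlap} satisfies $Q\ge t^2N$ and $\EW[N]\ge1/2$. Then \eqref{second} and the Paley--Zygmund inequality give $\PP(Q\ge t^2/4)\ge c$.
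\end{proof}

\section{Tail estimates for polynomial chaos}

\subsection{Results}

Let $X_1,\dots,X_n$ be independent and symmetric, with independent scale variables $R_1,\dots,R_n$, and let
\begin{equation}\label{chaos}
f(X)=\sum_{1\le|U|\le d}a_UX^U .
\end{equation}
We use the partition norms of \cite{latala}, in the form adapted to kernels in \cite{glz,adamczak}. Let $\mu$ be the measure on $[n]\times[0,\infty)$ whose restriction to $\{i\}\times[0,\infty)$ is the law of $R_i$. For $H\in L^2(\mu^m)$ and a partition $\cJ$ of $[m]$ into $|\cJ|$ non-empty blocks, set
\[
\|H\|_\cJ=\sup\Big\{\int H(\omega)\prod_{B\in\cJ}\varphi_B(\omega_B)\,\dif\mu^m(\omega)\colon\|\varphi_B\|_{L^2(\mu^{|B|})}\le1\Big\}.
\]
For tensors indexed by $[n]^m$, we use the same definition with counting measure. For a matrix, it gives the Hilbert--Schmidt and the operator norm. If $m=0$, then $H$ is a number, $|\cJ|=0$ and $\|H\|_\cJ=|H|$.

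Given weights and a level $t>0$, we truncate the monomials of $f$ by setting
\begin{equation}\label{kernel}
h_U(r_U)=a_Ur^U\,\ind\{\sigma_Sr^S\le t\text{ for all }\emptyset\ne S\subseteq U\}.
\end{equation}
For fixed $r_S$ and $1\le|S|+m\le d$, define $H_{S,m}(r_S)\in L^2(\mu^m)$ by
\[
\big((i_1,s_1),\dots,(i_m,s_m)\big)\mapsto h_{S\cup\{i_1,\dots,i_m\}}(r_S,\,r_{i_1}=s_1,\dots,r_{i_m}=s_m)
\]
if $i_1,\dots,i_m$ are distinct and lie outside $S$, and by $0$ otherwise. Finally, let
\begin{equation}\label{eta}
\eta_S(t)=\min_{m,\cJ}\Big(\frac{t}{\|H_{S,m}(R_S)\|_\cJ}\Big)^{2/(2|S|+|\cJ|)}.
\end{equation}
The minimum runs over all $m\ge0$ with $1\le|S|+m\le d$ and all partitions $\cJ$ of $[m]$, and $t/0=\infty$.

\begin{theorem}\label{main}
Let $X_1,\dots,X_n$ be independent symmetric random variables which have scale variables $R_i$ with constant $\kappa$. Let $f$ be as in \eqref{chaos}, and let the weights be $K$-admissible. Then
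\[
\Psi(t)=\min\Big\{1,\ \Lambda(t)+\sum_{|S|\le d}\EW\big[\eul^{-\eta_S(t)}\ind_{\cG_S(t)}\big]\Big\}
\]
describes the tails of $f(X)$, with a constant depending on $d,\kappa,K$ only. In particular, if the tails of the $|X_i|$ are log-convex on $(0,\infty)$ and we use \eqref{legendre} and \eqref{recursion}, the constant depends on $d$ only.
\end{theorem}

The term $S=\emptyset$ is the tail of a Gaussian chaos, and $\Lambda(t)$ is the expected number of minimal sets on which the level is exceeded. The remaining terms mix the two effects. Under a moment condition, the recursion and the kernels can be replaced by the coefficients themselves. Let $A_{S,m}$ be the tensor with entries $a_{S\cup\{i_1,\dots,i_m\}}$ for distinct $i_1,\dots,i_m\notin S$, and $0$ otherwise.

\begin{theorem}\label{finitevar}
Let $X_i$, $R_i$ and $f$ be as in Theorem \ref{main}. Assume in addition that $\|X_i\|_{L^2}\ge1/\kappa$ and $\|X_i\|_{L^p}\le\kappa$ for some $p>2$ and all $i$. Put
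\[
\sigma_S=\Big(\sum_{U\supseteq S}a_U^2\Big)^{1/2},\qquad
\tilde\eta_S(t)=\min_{m,\cJ}\Big(\frac t{R^S\|A_{S,m}\|_\cJ}\Big)^{2/(2|S|+|\cJ|)} .
\]
Then $\Psi$, formed with these weights and with $\tilde\eta_S$ in place of $\eta_S$, describes the tails of $f(X)$, with a constant depending on $d,\kappa,p$ only.
\end{theorem}

For the proofs, let $W^1,\dots,W^d$ be independent isonormal Gaussian processes on $L^2(\mu)$, independent of all other variables. Let $I_m(H)$ be the integral of $H\in L^2(\mu^m)$ with respect to $W^1\otimes\dots\otimes W^m$, and $I_0(H)=H$. This is a decoupled Gaussian chaos, and it can be evaluated iteratively in any order.

\begin{lemma}\label{gauss}
Let $1\le l+m\le d$, $H\in L^2(\mu^m)$ and $\lambda,t>0$. Put $\Gamma=\cE_1\cdots\cE_l\,I_m(H)$ and $\eta=\min_\cJ(t/\|H\|_\cJ)^{2/(2l+|\cJ|)}$. Then, with $C$ depending on $d$ and $\lambda$,
\[
C^{-1}\PP(|\Gamma|>Ct)\le\eul^{-\lambda\eta}\le C\,\PP(|\Gamma|>t/C).
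\]
\end{lemma}

\begin{proof}
We may assume $H\ne0$. Let $\phi(u)=\max_\cJ u^{|\cJ|/2}\|H\|_\cJ$. Lata{\l}a's theorem \cite[Corollary 1]{latala} states that, for all $u>0$,
\[
\PP(|I_m(H)|>\phi(u))\le C\eul^{-u/C},\qquad\PP(|I_m(H)|\ge\phi(u))\ge C^{-1}\eul^{-Cu}.
\]
It is formulated for finite tensors and extends to $H$ by approximation in $L^2$, since $\|\cdot\|_\cJ\le\|\cdot\|_{L^2}$. For $m=0$ it is trivial. As $\PP(|\cE_j|>u)=\eul^{-u}$, the same two bounds hold for $\Gamma$ with the threshold $u^l\phi(u)$. We have $\eta^l\phi(\eta)=t$, so for $u=\theta\eta$ this threshold lies between $\theta^{1/2}t$ and $\theta^dt$. Choose $\theta$ large for the first claim and small for the second.
\end{proof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{finitevar}]
By Lemma \ref{transfer}(b), we may assume $X_i=R_i\cE_i$. We fix $t$ and drop it from the notation.

\emph{Step 1: a common setting.} For Theorem \ref{finitevar}, we replace \eqref{kernel} by $h_U(r_U)=a_Ur^U$ and define $H_{S,m}$ and $\eta_S$ accordingly. We claim that in both theorems the weights are admissible, the $h_U$ are square integrable, and for some fixed $q\in(1,2]$,
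\begin{equation}\label{condmom}
\EW\Big[\Big(\sum_Uh_U(R_U)^2\Big)^q\,\Big|\,R_S\Big]\le Ct^{2q}\quad\text{on }\cG_S,\text{ provided that }t\ge\sigma_\emptyset.
\end{equation}

In Theorem \ref{main}, $h_U^2\le Kt^2$, and we take $q=2$. With $w_U=t^{-2}h_U(R_U)^2$, Lemma \ref{overlap} and \eqref{A1} give $\EW[N\mid R_S]\le C$ for all $|S|\le2d$. Hence, for $|S|\le d$,
\[
\EW[N^2\mid R_S]=\sum_U\EW\big[w_U\EW[N\mid R_{S\cup U}]\,\big|\,R_S\big]\le C .
\]

In Theorem \ref{finitevar}, we may assume $p\le4$, and we take $q=p/2$. The norms $\|R_i\|_{L^2}$ and $\|R_i\|_{L^p}$ lie in $[c,C]$. Since $\sum_{U\supseteq T}\sigma_U^2\le2^d\sigma_T^2$, Chebyshev's inequality gives $\Lambda_T(s)+V_T(s)\le C\sigma_T^2/s^2$, and thus \eqref{A1}. Next, $\EW[Q_T]\ge c\sigma_T^2$ and $\|Q_T\|_{L^q}\le C\sigma_T^2$, which gives \eqref{A2} by the Paley--Zygmund inequality. By Minkowski's inequality, $\EW[Q^q\mid R_S]^{1/q}\le C\sum_{T\subseteq S}(\sigma_TR^T)^2$, which gives \eqref{condmom}. This proves the claim.

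Still in the case of Theorem \ref{finitevar}, the functions $(j,r)\mapsto r\ind_{\{j=i\}}$, $i\le n$, are orthogonal in $L^2(\mu)$ with norms in $[c,C]$. So $\|H_{S,m}(R_S)\|_\cJ$ and $R^S\|A_{S,m}\|_\cJ$ agree up to constant factors, and so do $\eta_S$ and $\tilde\eta_S$.

For both theorems, it therefore suffices to show that for each fixed $\lambda>0$, the quantity $J=\sum_S\EW[\eul^{-\lambda\eta_S}\ind_{\cG_S}]$ satisfies
\begin{equation}\label{goal}
\PP(|f(X)|>Ct)\le C(\Lambda+J),\qquad\min\{1,\Lambda+J\}\le C\,\PP(|f(X)|>t/C).
\end{equation}

\emph{Step 2: the upper bound.} It is enough to treat the homogeneous component $f_k$ of each degree $k\le d$. Let $(R^j,\cE^j)$, $j\le k$, be independent copies of $(R_i,\cE_i)_{i\le n}$. Put $\omega^j_i=(i,R^j_i)$ and
\[
\Gamma=\sum_{i_1,\dots,i_k}H_{\emptyset,k}(\omega^1_{i_1},\dots,\omega^k_{i_k})\,\cE^1_{i_1}\cdots\cE^k_{i_k}.
\]
Call a subset of $[k]\times[n]$ \emph{harmless} if $\sigma_{\{i_1,\dots,i_\nu\}}R^{j_1}_{i_1}\cdots R^{j_\nu}_{i_\nu}\le t$ whenever it contains pairs $(j_1,i_1),\dots,(j_\nu,i_\nu)$, $\nu\ge1$, with distinct first and distinct second coordinates. By considering a minimal violation, we see that $[k]\times[n]$ is harmless outside an event of probability at most $k!\Lambda$. If it is harmless, $\Gamma/k!$ equals the decoupled version of $f_k(X)$. By (F2),
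\begin{equation}\label{start}
\PP(|f_k(X)|>Cs)\le C\Lambda+C\,\PP(|\Gamma|>s,\ [k]\times[n]\text{ is harmless}),\qquad s>0.
\end{equation}

For $0\le l\le k$, $I\subseteq[l]$ and $\bi=(i_j)_{j\in I}\in[n]^I$, we obtain $\Gamma_{l,I,\bi}$ from $\Gamma$ as follows. For $j\in I$, we keep only the term $i_j$ of the $j$-th sum. For $j\in[l]\setminus I$, we replace the $j$-th summation $\varphi\mapsto\sum_i\varphi(\omega^j_i)\cE^j_i$ by $\varphi\mapsto W^j(\varphi)$. Let $\cH_{l,I,\bi}$ be the event that $\{(j,i_j)\colon j\in I\}\cup\{(j,i)\colon j>l,\ i\le n\}$ is harmless, and put
\[
p_l(s)=\sum_{I\subseteq[l]}\sum_{\bi}\PP(|\Gamma_{l,I,\bi}|>s,\ \cH_{l,I,\bi}).
\]
We claim that $p_l(4s)\le Cp_{l+1}(s)$ for $l<k$.

Fix $I$ and $\bi$, write $I^+=I\cup\{l+1\}$, and condition on everything except $R^{l+1}$, $\cE^{l+1}$ and $W^{l+1}$. For some $\varphi\in L^2(\mu)$, we then have
\[
\Gamma_{l,I,\bi}=\sum_i\varphi(\omega_i^{l+1})\cE^{l+1}_i=\sum_i\Gamma_{l+1,I^+,(\bi,i)},\qquad\Gamma_{l+1,I,\bi}=W^{l+1}(\varphi).
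\]
A violation uses at most one pair with first coordinate $l+1$. So $\cH_{l,I,\bi}$ is the intersection of the events $\cH_{l+1,I^+,(\bi,i)}$, $i\le n$. Under our conditioning, the $i$-th of these events depends on $R^{l+1}_i$ only, and it is contained in $\cH_{l+1,I,\bi}$. Let $Y_i$ be the product of its indicator and $\varphi(\omega^{l+1}_i)$. If $\cH_{l+1,I,\bi}$ fails, there is nothing to estimate. Otherwise, we apply Lemma \ref{linear} to the $Y_i$ with $v=\|\varphi\|_{L^2(\mu)}^2$ and use $\eul^{-s^2/v}\le C\,\PP(|W^{l+1}(\varphi)|>s)$. Integrating and summing over $I$ and $\bi$ proves the claim.

It follows that $p_0(4^ks)\le Cp_k(s)$. A term of $p_k(s)$ vanishes unless $\bi$ is injective. If $S$ is the range of $\bi$, the term equals $\PP(|\cE^SI_{k-|S|}(H_{S,k-|S|}(R_S))|>s,\ \cG_S)$, and each $S$ occurs at most $k!$ times. Lemma \ref{gauss}, applied conditionally on $R_S$, gives $p_k(Ct)\le CJ$. Together with \eqref{start}, this proves the first inequality in \eqref{goal}.

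\emph{Step 3: reduction of the lower bound to a square function.} By (F3), applied conditionally on $R$,
\[
\PP(KQ>t^2)\le C\,\PP(|f(X)|>t/C).
\]
If $t<\sigma_\emptyset$, the left-hand side is at least $1/K$ by \eqref{A2}, and we are done. So let $t\ge\sigma_\emptyset$. Then $\Lambda\le K$, and \eqref{clusters} gives
\begin{equation}\label{lowerL}
\Lambda\le C\,\PP(|f(X)|>t/C).
\end{equation}
It remains to bound $J$. Let $g=\sum_Uh_U(R_U)\cE^U$, so that $\PP(g\ne f(X))\le\Lambda$. Put $\cE_i^\pm=(\cE_i\pm\cE_i')/2$ and
\[
B_S=(\cE^-)^S\sum_{U\supseteq S}h_U(R_U)(\cE^+)^{U\setminus S},\qquad\Sigma=\sum_SB_S^2 .
\]
For independent random signs $\varepsilon_i$, the sequence $(\cE_i^++\varepsilon_i\cE_i^-)$ has the law of $(\cE_i)$. Expanding the products shows that $g$ has the law of $\sum_S\varepsilon^SB_S$. Applying (F3) to the signs, we obtain for all $s>0$
\begin{equation}\label{square}
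\PP(\Sigma>s^2)\le C\,\PP(|g|>s/2)\le C\,\PP(|f(X)|>s/2)+C\Lambda .
\end{equation}

\emph{Step 4: reversing the union bound.} Given $R$, the variable $B_S$ is a multilinear polynomial in the independent symmetric variables $\cE_i^-$, $i\in S$, and $\cE_i^+$, $i\notin S$. By Minkowski's inequality and (F3),
\[
\EW[\Sigma^2\mid R]^{1/2}\le\sum_S\EW[B_S^4\mid R]^{1/2}\le C\sum_Uh_U(R_U)^2 .
\]
Since $q\le 2$, \eqref{condmom} yields $\EW[\Sigma^q\mid R_S]\le Ct^{2q}$ on $\cG_S$.

Let $D_S=(B_S^2-s^2)_+$ and $q'=q/(q-1)$, and read $0/0$ as $0$. As $D_S/\Sigma\le1$, H\"older's inequality gives
\[
\EW[D_S\mid R_S]\le\EW[D_S/\Sigma\mid R_S]^{1/q'}\,\EW[\Sigma^q\mid R_S]^{1/q}.
\]
Moreover, $\sum_SD_S/\Sigma\le\ind_{\{\Sigma>s^2\}}$. Consequently,
\begin{equation}\label{reverse}
\PP(\Sigma>s^2)\ge\sum_S\EW[D_S/\Sigma]\ge c\sum_S\EW\Big[\big(t^{-2}\EW[D_S\mid R_S]\big)^{q'}\ind_{\cG_S}\Big].
\end{equation}

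\emph{Step 5: Gaussian minoration.} Condition on $R_S$, and let $m$ attain the minimum in \eqref{eta}. Let $\gamma_i,\gamma_i^j$ be independent standard Gaussian variables, and note that $\gamma_i\preceq\cE_i\preceq\cE_i^\pm$. We apply Lemma \ref{transfer}(b) to $B_S$, conditionally on $R$. It allows us to pass to the component of degree $|S|+m$, to replace $\cE_i^-$ by $\cE_i$ for $i\in S$, and to replace $\cE_i^+$ by $\gamma_i$ for $i\notin S$. Then we decouple the pairs $(R_i,\gamma_i)$, $i\notin S$, by (F2). This shows that, conditionally on $R_S$,
\[
B^*:=\cE^S\sum_{i_1,\dots,i_m}H_{S,m}(R_S)(\omega^1_{i_1},\dots,\omega^m_{i_m})\,\gamma^1_{i_1}\cdots\gamma^m_{i_m}\preceq B_S .
\]

Fix all variables except $R^j$ and $\gamma^j$. Then $B^*=\sum_i\varphi(\omega^j_i)\gamma^j_i$ for some $\varphi\in L^2(\mu)$. This is a centered Gaussian variable with the random variance $\sum_i\varphi(\omega^j_i)^2$, whose mean is $\|\varphi\|^2_{L^2(\mu)}$. The function $v\mapsto\EW[(v\gamma_1^2-u)_+]$ is convex for every $u$. By Jensen's inequality, $\EW[((B^*)^2-u)_+]$ does not increase if the $j$-th summation is replaced by $W^j$. We do this successively for $j=1,\dots,m$. With $\Gamma_S=\cE^SI_m(H_{S,m}(R_S))$, inequality \eqref{excess} now gives
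\[
\EW[D_S\mid R_S]\ge c\,\EW[(\Gamma_S^2-C^2s^2)_+\mid R_S]\ge cs^2\,\PP(|\Gamma_S|>2Cs\mid R_S).
\]

Choose $s=c_0t$ with a small constant $c_0$. By Lemma \ref{gauss} with $\lambda/q'$ in place of $\lambda$, the right-hand side is at least $ct^2\eul^{-\lambda\eta_S/q'}$. Hence \eqref{reverse} gives $\PP(\Sigma>s^2)\ge cJ$. Combining this with \eqref{square} and \eqref{lowerL} completes the proof of \eqref{goal}.
\end{proof}

We now turn to arbitrary polynomials and drop the symmetry assumption. Put $b_i=\operatorname{ess\,inf}|X_i|$, and assume that
\begin{equation}\label{H}
t\mapsto\PP(|X_i|>t)\text{ is log-convex on }(b_i,\infty),\qquad\PP(|X_i|\ge2b_i)\ge1/\kappa .
\end{equation}
The second condition is void if $b_i=0$, and nothing is assumed about the sign of $X_i$. Both $\Par(\alpha,b)$ and $\Par_{\mathrm s}(\alpha,b)$ satisfy \eqref{H} with $\kappa=2^\alpha$.

Let $f$ be any polynomial of degree at most $d$, and let $k^*$ be the highest power of a single variable in $f$. Put $Z_i=(X_i,X_i^2,\dots,X_i^{k^*})$. Regarding the powers as separate variables, we write $f(X)=F(Z)$ with $F$ multi-affine in $Z_1,\dots,Z_n$. Let $Y=(Y_{ik})_{i\le n,k\le k^*}$ be an array of \emph{independent symmetric} variables, independent of $X$, such that $|Y_{ik}|$ has the law of $|X_i|^k$.

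By \eqref{H}, $\PP(|X_i|>2t)\le\kappa\,\PP(|X_i|-b_i>t)$ for all $t>0$, so that $Y_{ik}\asymp(|X_i|-b_i)^k$. The latter variable has log-convex tails on $(0,\infty)$, because a non-increasing convex function of the concave function $b_i+t^{1/k}$ is convex. So $Y_{ik}$ has a scale variable by Lemma \ref{scale}. For each $y\in\mathbb R^{nk^*}$, Theorem \ref{main} with the weights \eqref{recursion} therefore provides a function $\Psi_y$ which describes the tails of the multilinear chaos $F(y+Y)-F(y)$.

\begin{theorem}\label{general}
Let $X_1,\dots,X_n$ be independent and satisfy \eqref{H}, and let $f$ be any polynomial of degree at most $d$. The following statements hold with constants depending on $d$ and $\kappa$ only.
\begin{enumerate}[label=(\alph*)]
\item Assume that for all $i$ and all $s>0$ with $\PP(|X_i|>s)\le1/2$,
\begin{equation}\label{overshoot}
\EW\big[|X_i|^{k^*}\ind_{\{|X_i|>s\}}\big]\le\kappa s^{k^*}\PP(|X_i|>s).
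\end{equation}
Let $y=\EW[Z]$. Then $f(X)-\EW[f(X)]\asymp F(y+Y)-F(y)$. In particular, $\Psi_y$ describes the tails of $f(X)-\EW[f(X)]$.
\item Without assumption \eqref{overshoot}, for every $t>0$ there is a set $\mathcal Y_t$ with $\PP(Z\in\mathcal Y_t)\ge9/10$ such that, for all $y\in\mathcal Y_t$,
\[
C^{-1}\Psi_y(Ct)\le\PP(|f(X)-\Med f(X)|>t)\le C\,\Psi_y(t/C).
\]
\end{enumerate}
\end{theorem}

Part (a) says that one may expand $f$ in the centered powers $X_i^k-\EW[X_i^k]$ and treat all of them as independent and symmetric. This is the recentered functional of \cite[Proposition 7]{buterus-sambale}. Condition \eqref{overshoot} holds for Weibull and log-normal variables, and for Pareto variables whenever $\alpha>k^*$. Part (b) also applies if the means do not exist.

\begin{lemma}\label{onedim}
Assume \eqref{H}. Then $\ell(Z-Z')\asymp\ell(Y)$ for every linear function $\ell$.
\end{lemma}

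\begin{proof}
By (F1), it suffices to treat a single index $i$, which we omit. Let $P(x)=\sum_{k=1}^{k^*}c_kx^k$ be non-zero and $M=\max_k|c_k||X|^k$. We have $\PP(M>t)=\max_k\PP(|c_kY_k|>t)$. By symmetry and independence, $\sum_kc_kY_k\asymp M$. Clearly $P(X)-P(X')\preceq M$, so it remains to prove the converse.

Fix $t>0$ and $a\in\mathbb R$, and put $E=\{|x|\colon|P(x)-a|\le t\}$. Define $x_0>0$ by $\max_k|c_k|x_0^k=Lt$, with $L$ to be chosen. For $x\ge x_0$, the equivalence of norms on polynomials of degree at most $d$ gives $\sup_{[-x,x]}|P-a|\ge cLt$. The Remez inequality states that
\[
\sup_I|P-a|\le(4|I|/|E_0|)^d\sup_{E_0}|P-a|
\]
for every interval $I$ and every $E_0\subseteq I$ of positive Lebesgue measure $|E_0|$. Hence $|E\cap[0,x]|\le x/4$ for all $x\ge x_0$, if $L$ is a large enough constant depending on $d$.

The tail of $|X|$ is convex on $(b,\infty)$. So the law of $|X|$ is a mixture of uniform laws on intervals $[b,x]$, $x\ge b$. If $x\ge\max(x_0,2b)$, such a uniform law gives mass at most $1/2$ to $E$. The total weight of these $x$ is at least $\PP(|X|\ge\max(x_0,2b))$. Therefore
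\[
\PP(|P(X)-a|>t)\ge\tfrac12\PP(|X|\ge\max(x_0,2b))\ge\tfrac1{2\kappa}\PP(M>Lt).
\]
Now take $a=P(X')$ and integrate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
(a) Let $\ell$ be linear, $\xi=\ell(Z-\EW[Z])$ and $\zeta=\ell(Y)=\sum c_{ik}Y_{ik}$. By Lemma \ref{onedim}, $\zeta\asymp\xi-\xi'$. We first show that $\xi\preceq\zeta$. It suffices to consider $t$ with $\PP(|\zeta|>t)\le1/24$.

For such $t$, L\'evy's inequality gives $\PP(\max|c_{ik}Y_{ik}|>t)\le1/12$, and hence $\sum\PP(|c_{ik}Y_{ik}|>t)\le1$ by independence. Condition \eqref{overshoot} remains true with any $k\le k^*$ in place of $k^*$. It follows that $\EW[\max|c_{ik}Y_{ik}|]\le(1+\kappa)t$. The Hoffmann-J{\o}rgensen inequality \cite[Proposition 6.8]{ledoux-talagrand} states that $\EW[|\zeta|]\le6\,\EW[\max|c_{ik}Y_{ik}|]+6t$ for our $t$. Thus
\[
\EW[|\xi|]\le\EW[|\xi-\xi'|]\le C\,\EW[|\zeta|]\le Ct,
\]
and so $|\Med\xi|\le Ct$. Since $\xi-\Med\xi\preceq\zeta$, we get $\PP(|\xi|>Ct)\le C\,\PP(|\zeta|>t)$, as required.

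For a constant $a$, symmetrization gives $\zeta\preceq a+\xi$ and $\zeta\preceq a+\zeta$. Hence each of $a+\xi$ and $a+\zeta$ dominates $\xi$, $\zeta$ and $a$ in the sense of $\preceq$. So $a+\xi\asymp a+\zeta$. It remains to apply Lemma \ref{transfer}(a) to $F(y+\cdot)-F(y)$ and to note that $F(y)=\EW[f(X)]$.

(b) Every affine function of $(z,z')$ has the form $\ell_1(z-z')+\ell_2(z')$ with $\ell_1$ linear and $\ell_2$ affine. Put $\xi=\ell_1(Z-Z')+\ell_2(Z')$ and $\zeta=\ell_1(Y)+\ell_2(Z')$. Resampling $Z$ and subtracting shows that $\ell_1(Z-Z')\preceq\xi$, and then also $\ell_2(Z')\preceq\xi$. Replacing $Y$ by $-Y$ shows in the same way that $\ell_1(Y),\ell_2(Z')\preceq\zeta$. By Lemma \ref{onedim}, $\xi\asymp\zeta$. We apply Lemma \ref{transfer}(a) to the vectors $(Z_i,Z_i')$ and $(Z_i'+Y_i,Z_i')$, where $Y_i=(Y_{ik})_k$, and obtain
\begin{equation}\label{anchor}
F(Z)-F(Z')\asymp F(Z'+Y)-F(Z')
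\end{equation}
for every multi-affine $F$ of degree at most $d$. Put $\pi_y(s)=\PP(|F(y+Y)-F(y)|>s)$ and $\bar\pi(s)=\EW[\pi_Z(s)]$. By \eqref{anchor}, $\bar\pi$ describes the tails of $f(X)-\Med f(X)$.

To pass from this average to a typical $y$, we show that for all $s>0$ and $u\ge0$,
\begin{equation}\label{typical}
\PP(\pi_Z(s)\le u)\ge1/20\quad\Longrightarrow\quad\bar\pi(Cs)\le Cu .
\end{equation}
Let $F_k(y;Y)$, $1\le k\le d$, be the component of $F(y+Y)$ of degree $k$ in $Y$, and put $p_k(r)=\PP(|F_k(Z;Y)|>r)$. If $\pi_y(s)\le u$, then $\PP(|F_k(y;Y)|>Cs)\le Cu$ by Lemma \ref{transfer}(b). So, under the hypothesis of \eqref{typical} and for $r\ge Cs$,
\begin{align*}
\tfrac1{20}p_k(2r)&\le\PP(|F_k(Z;Y)|>2r,\ \pi_{Z'}(s)\le u)\\
&\le\PP(|F_k(Z;Y)-F_k(Z';Y)|>r)+Cu .
\end{align*}
Applying \eqref{anchor} to $F_k(\,\cdot\,;Y)$, conditionally on $Y$, we get
\[
F_k(Z;Y)-F_k(Z';Y)\preceq F_k(Z'+Y';Y)-F_k(Z';Y).
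\]
Expanding $F(Z'+Y'+\theta Y)$ at $Z'+Y'$ and at $Z'$ shows that the right-hand side is the coefficient of $\theta^k$ in $\sum_{l>k}F_l(Z';Y'+\theta Y)$. By interpolation, it is a linear combination, with bounded coefficients, of the variables $F_l(Z';Y'+jY/d)$ with $l>k$ and $0\le j\le d$. Each of these is $\preceq F_l(Z';Y)$ by Lemma \ref{transfer}(b). Altogether,
\[
p_k(Cr)\le C\sum_{l>k}p_l(r)+Cu\qquad\text{for all }r\ge s .
\]
Downward induction on $k$ gives $p_k(Cs)\le Cu$ for all $k$, and \eqref{typical} follows.

By \eqref{typical}, $\PP(\pi_Z(s)<\bar\pi(Cs)/C)\le1/20$. By Markov's inequality, $\PP(\pi_Z(r)>20\bar\pi(r))\le1/20$. Take for $s$ a small and for $r$ a large constant multiple of $t$, and let $\mathcal Y_t$ be the complement of the two exceptional sets. For $y\in\mathcal Y_t$, we then have
\[
c\,\pi_y(r)\le\PP(|f(X)-\Med f(X)|>t)\le C\pi_y(s).
\]
Theorem \ref{main} completes the proof.
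\end{proof}

\subsection{Examples}

First, let $X_i=\delta_i\cE_i$ with independent Bernoulli variables $\delta_i$ of arbitrary means $p_i$. Then \eqref{legendre} gives $R_i=\delta_i$. Call $U$ \emph{light} if $\sigma_S\le t$ for all non-empty $S\subseteq U$. Theorem \ref{main} takes the form
\[
\Psi(t)=\min\Big\{1,\sum_{U\text{ minimal non-light}}p^U+\sum_{S\text{ light}}p^S\eul^{-\eta_S(t)}\Big\},
\]
where $\eta_S(t)$ is now computed from the finite tensors with entries $a_U(p^{U\setminus S})^{1/2}$ for light $U\supseteq S$, and $0$ otherwise. The constant does not depend on the $p_i$.

For Pareto variables, the mixed terms are absorbed by $\Lambda$ in the following two cases. We allow different indices, since these arise from the powers in Theorem \ref{general}.

\begin{proposition}\label{pareto}
Let $X_i\sim\Par_{\mathrm s}(\alpha_i,1)$ be independent, with $0<\alpha_-\le\alpha_i\le\alpha_+$. Let $R_i=|X_i|$, and let $f$ be as in \eqref{chaos}.
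\begin{enumerate}[label=(\alph*)]
\item If $\alpha_->2$, then $\min\{1,\eul^{-\tilde\eta_\emptyset(t)}+\Lambda(t)\}$, with the weights of Theorem \ref{finitevar}, describes the tails of $f(X)$.
\item If $\alpha_+<2$, then $\min\{1,\Lambda(t)\}$, with any $K$-admissible weights, describes the tails of $f(X)$.
\end{enumerate}
The constants depend on $d,\alpha_-,\alpha_+$ and, in (b), on $K$.
\end{proposition}

\begin{proof}
The lower bounds are contained in Theorems \ref{main} and \ref{finitevar}. Let $\theta\ge1$ and $i\in U$. Multiplying $R_i$ by $\theta$ turns a configuration in $\cA_U(t/\theta)$ into one in $\cA_U(t)$. The law of $\theta R_i$ has density at most $\theta^{\alpha_+}$ with respect to that of $R_i$. Hence $\Lambda(t/\theta)\le\theta^{\alpha_+}\Lambda(t)$.

Put $t_l=2^{-l}t$ and $\cG_{U,l}=\cG_U(t_l)\setminus\cG_U(t_{l+1})$ for $l\ge0$. These events cover $\cG_U(t)$ if $U\ne\emptyset$ and $\sigma_U>0$, while sets with $\sigma_U=0$ do not contribute below. On $\cG_{U,l}$, some $\cA_T(t_{l+1})$ with $T\subseteq U$ occurs. So \eqref{load}, applied at level $t_l$, gives
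\begin{equation}\label{dyadic}
\sum_{U\ne\emptyset}\EW\big[(a_UR^U)^2\ind_{\cG_{U,l}}\big]\le Ct_l^2\Lambda(t_{l+1})\le Ct^2\,2^{l(\alpha_+-2)}\Lambda(t).
\end{equation}
In (b), summation over $l$ yields $V(t)\le C\Lambda(t)$. Truncation and Chebyshev's inequality give $\PP(|f(X)|>t)\le\Lambda(t)+V(t)$, which proves the claim.

In (a), we have $\sum_{U\supseteq T}\EW[(\sigma_UR^U)^2\mid R_T]\le C(\sigma_TR^T)^2\le Ct_l^2$ on $\cG_T(t_l)$. So \eqref{dyadic} also holds with $\sigma_U$ in place of $a_U$. Since $\|A_{U,m}\|_\cJ\le C\sigma_U$, we have on $\cG_{U,l}$
\[
\eul^{-\tilde\eta_U(t)}\le C(\sigma_UR^U/t)^{\alpha_++1}\le C\,2^{-l(\alpha_+-1)}(\sigma_UR^U/t)^2 .
\]
The terms with $U\ne\emptyset$ in Theorem \ref{finitevar} thus add up to at most $C\sum_l2^{-l}\Lambda(t)$.
\end{proof}

Together with Theorem \ref{general}(a), part (a) describes the tails of every centered polynomial in Pareto variables of index $\alpha>2k^*$, which is the range considered in \cite[Proposition 7]{buterus-sambale}. For quadratic forms, we can evaluate all terms. Write $A^{\mathrm d}$ and $A^{\mathrm{od}}$ for the diagonal and off-diagonal parts of a matrix $A$.

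\begin{proposition}\label{HW}
Let $X_i\sim\Par_{\mathrm s}(\alpha,1)$ be independent, where $\alpha>0$ and $\alpha\notin\{2,4\}$. Let $A=(a_{ij})$ be symmetric, and let $\sigma_i$ be the $\ell^{\min(\alpha,2)}$ (quasi-)norm of the $i$-th row of $A^{\mathrm{od}}$. Put
\begin{align*}
\Theta(t)={}&\ind_{\{\alpha>2\}}\exp\Big(-\min\Big(\frac{t^2}{\|A^{\mathrm{od}}\|_{\mathrm{HS}}^2},\frac t{\|A^{\mathrm{od}}\|_{\mathrm{op}}}\Big)\Big)+\ind_{\{\alpha>4\}}\exp\Big(-\frac{t^2}{\|A^{\mathrm d}\|_{\mathrm{HS}}^2}\Big)\\
&+\sum_i\Big(\frac{|a_{ii}|}t\Big)^{\alpha/2}+\sum_i\Big(\frac{\sigma_i}t\Big)^\alpha+\sum_{i<j\colon a_{ij}\ne0}\Big(\frac{|a_{ij}|}t\Big)^\alpha\log_+\frac{t|a_{ij}|}{\sigma_i\sigma_j}.
\end{align*}
Then $\min\{1,\Theta\}$ describes the tails of $X^\top AX-\Med(X^\top AX)$, with a constant depending on $\alpha$ only.
\end{proposition}

\begin{proof}
Write $X^\top AX=2f(X)+D$ with $f(X)=\sum_{i<j}a_{ij}X_iX_j$ and $D=\sum_ia_{ii}X_i^2$, and let $\xi=X^\top AX-\Med(X^\top AX)$. Lemma \ref{transfer}(b), applied to the signs of the $X_i$ conditionally on their absolute values, gives $f(X)\preceq\xi$. Subtracting $2f(X)$ and symmetrizing, we also get $D-D'\preceq\xi$. Conversely, $\xi\asymp2f(X)-2f(X')+D-D'$. So we may treat $f(X)$ and $D-D'$ separately and add the results.

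By Lemma \ref{onedim}, $D-D'\asymp\sum_ia_{ii}Y_{i2}$ with $Y_{i2}\sim\Par_{\mathrm s}(\alpha/2,1)$. Proposition \ref{pareto} with $d=1$ yields the second and third term of $\Theta$.

For $f$, we use the weights $\sigma_{\{i,j\}}=|a_{ij}|$ and $\sigma_{\{i\}}=\sigma_i$. If $\alpha>2$, these are the weights of Theorem \ref{finitevar}. If $\alpha<2$ and $s\ge\sigma_i>0$, then
\[
\Lambda_{\{i\}}(s)=(\sigma_i/s)^\alpha,\quad V_{\{i\}}(s)\le\tfrac\alpha{2-\alpha}(\sigma_i/s)^\alpha,\quad\PP\big(\max_{j\ne i}|a_{ij}|R_j\ge\sigma_i\big)\ge1-\eul^{-1}.
\]
So the weights are admissible once $\sigma_\emptyset$ is chosen by Proposition \ref{admissible}.

It remains to compute $\Lambda(t)$. If $t<\max_i\sigma_i$, both $\Lambda(t)$ and $\Theta(t)$ are at least $1$. Otherwise, $\PP(\cA_{\{i\}}(t))=(\sigma_i/t)^\alpha$. The variables $\alpha\log R_i$ are standard exponential. For $a_{ij}\ne0$ and $L=\alpha\log_+(t|a_{ij}|/(\sigma_i\sigma_j))$, this gives
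\[
\PP(\cA_{\{i,j\}}(t))=\Big(\frac{|a_{ij}|}t\Big)^\alpha\int_0^L(L-x)\eul^{-x}\,\dif x .
\]
The integral lies between $L-1$ and $L$, and $\sum_{j\ne i}|a_{ij}|^\alpha\le\sigma_i^\alpha$. Hence $\Lambda(t)$ is comparable to the sum of the last two terms of $\Theta(t)$, and Proposition \ref{pareto} applies.
\end{proof}

\subsection{Discussion and open questions}

The closest earlier result is the moment formula of Kolesko and Lata{\l}a \cite{kolesko-latala}. Its terms are also indexed by a set of fixed coordinates and a partition of the remaining ones, and Step 2 of our proof follows their idea of iterating a one-dimensional inequality. Their formula yields two-sided tail bounds under the condition $\|X_i\|_{L^{2p}}\le C\|X_i\|_{L^p}$. This condition fails for log-normal and Pareto variables, and it does not hold uniformly for sparse ones. The inequalities for general polynomials in \cite{adamczak-wolff,gss,dai-wang} concern sub-Gaussian, $\alpha$-sub-exponential and sparse $\alpha$-sub-exponential variables, respectively. To our knowledge, for $d\ge2$ no two-sided tail estimate for the whole log-convex class was available, even in the multilinear case.

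Recursive truncations have a long history in the study of convergence of multiple series, multiple integrals and $U$-statistics \cite{kallenberg-szulga,kw,latala-zinn}, and \eqref{recursion} is modelled on them. For $\alpha<2$, the last term in Proposition \ref{HW} corresponds to the logarithm in the convergence criterion of Cambanis, Rosi\'nski and Woyczy\'nski \cite{crw} for stable quadratic forms. Tail asymptotics of a fixed multiple stable integral as $t\to\infty$ were obtained in \cite{samorodnitsky-szulga}.

Compared with the quadratic bound in \cite[Section 3.1]{buterus-sambale}, Proposition \ref{HW} recovers both regimes of the classical Hanson--Wright inequality for the off-diagonal part when $\alpha>2$. It also identifies the correct norms in the polynomial terms and removes one logarithm from each of them. The remaining logarithm is necessary.

Several questions remain open. By Lemma \ref{transfer}(b), the upper bound in Theorem \ref{main} only needs $X_i\preceq R_i\cE_i$, so it holds for all symmetric laws with $R_i=|X_i|$. The lower bound can then fail, as bounded variables show, and we do not have a formula for arbitrary symmetric laws. In Theorem \ref{general}(b), it would be desirable to replace the random point $y$ by an explicit one, for instance by suitably truncated means. Finally, we have not tracked the dependence of the constants on $d$.

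\end{document}
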